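# Accelerated Zeroth-order Method with Adaptive Smoothing: Optimal Oracle Complexity at the Maximal Noise Level under Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a non-smooth convex expectation on $\mathbb R^d$ from pairs of function values, when the random Lipschitz constant has a finite moment only of order $\alpha\in(1,2]$. Let $\kappa$ be the inverse relative accuracy and $q=\alpha/(\alpha-1)$. Up to logarithms, the method of Kornilov et al. (2023) finds an $\varepsilon$-solution in $d^{1/4}\kappa$ successive iterations and $d^{q/2}\kappa^q$ oracle calls, and it tolerates adversarial noise of size $\varepsilon/(\kappa\sqrt d)$. We improve the three bounds simultaneously. With the same oracle, $\min\{\kappa^2,d^{1/3}\kappa^{2/3},d^{2/3}\}$ iterations and $d\kappa^q$ calls suffice at noise level $\max\{\varepsilon/(\kappa\sqrt d),\varepsilon/d\}$. If one random sample may be used for up to $m\le d$ pairs, the number of evaluated pairs falls to $d\kappa^2+(d/m)\kappa^q$. We prove matching lower bounds. The lower bound on iterations applies when the noise has a small Lipschitz component, which our method also tolerates.

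## 1 Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^d}\ f(x),\qquad f(x)=\mathbb E_\xi f(x,\xi),\tag{1}$$

where $f$ is convex, $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz, and $\mathbb E M_2(\xi)^\alpha\le M_2^\alpha$ for some $\alpha\in(1,2]$. An oracle call returns the values of $f(\cdot,\xi)$ at two points. A minimizer $x^*$ lies within distance $R$ of the starting point, and an $\varepsilon$-solution is a point $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$. We write

$$\kappa=M_2R/\varepsilon\ge1,\qquad q=\alpha/(\alpha-1)\ge2 .$$

Methods for (1) are compared by the number of calls, the number of successive iterations, and the level $\Delta$ of adversarial error they tolerate in the values. For $\alpha=2$ the optimal number of calls is $d\kappa^2$ [2, 3], and Gasnikov et al. [4] attain it in $d^{1/4}\kappa$ iterations. Kornilov et al. [1, Theorem 1 and Section 4] extended this result to infinite variance. Their method succeeds with high probability after

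$$\sim d^{1/4}\kappa\ \text{ iterations and }\ \sim d^{q/2}\kappa^q\ \text{ calls, provided }\ \Delta\lesssim\varepsilon/(\kappa\sqrt d).$$

They ask whether the power of $d$ in the number of calls is optimal. The closest work on each criterion is the following.

- **Calls.** Heavy-tailed problems on compact sets are treated in [5]. The factor $d^{q/2}$ appears again in the recent non-convex analysis [6]. Median estimates give $d^2\kappa^2$ calls when the noise is symmetric [7].
- **Iterations.** With stochastic gradients of finite variance, ball acceleration needs $d^{1/3}\kappa^{2/3}$ iterations [8, 9, 10]. Nie et al. [11] extend it to heavy-tailed gradients in $\ell_p$ geometries. The recent adaptive two-point method [12] retains the $d^{1/4}\kappa$ iterations and the noise level of [4].
- **Noise.** For polynomially many calls, the threshold is $\max\{\varepsilon/(\kappa\sqrt d),\varepsilon/d\}$ [13]. The level in [1, 4, 12] is therefore suboptimal when $\kappa>\sqrt d$. Simulated annealing reaches $\varepsilon/d$, with about $d^{4.5}$ calls for a deterministic objective [14]. Lipschitz errors are studied in [15, 16].

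### 1.1 Contributions

We obtain the following high-probability bounds, stated for fixed $\alpha$ and up to logarithms.

| | Iterations | Calls | Noise level $\Delta$ |
|---|---|---|---|
| Kornilov et al. [1] | $d^{1/4}\kappa$ | $d^{q/2}\kappa^q$ | $\varepsilon/(\kappa\sqrt d)$ |
| Theorem 1, same oracle | $\min\{\kappa^2,d^{1/3}\kappa^{2/3},d^{2/3}\}$ | $d\kappa^q$ | $\max\{\varepsilon/(\kappa\sqrt d),\varepsilon/d\}$ |
| Theorem 1, up to $m$ pairs per sample | as above | $d\kappa^2+(d/m)\kappa^q$ | as above |

- **Maximal noise at the optimal number of calls.** The threshold of [13] is reached with the number of calls that an exact oracle already requires. For $\kappa>\sqrt d$ we know of no earlier result of this kind, even when $\alpha=2$.
- **Dependency on $d$.** The two-point complexity is linear in $d$ for every $\alpha$, which answers the question of [1].
- **Reuse of samples.** For $m=d$ the bound is $d\kappa^2+\kappa^q$, with every evaluated pair counted. The costs of dimension and of heavy tails then add, and infinite variance is free as long as $\kappa^{q-2}\le d$.
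- **Iterations.** The new bound never exceeds $d^{1/4}\kappa$. For $\kappa\ge\sqrt d$ it depends on the accuracy only through logarithms.
- **Lower bounds.** Theorem 3 matches all three criteria in our noise model.

### 1.2 Paper organization

Section 2 introduces the oracle, the smoothing and the estimators. Section 3 contains the method and its guarantees, and Section 4 the lower bounds. Section 5 explains the ideas and their sources. Proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_P^2=u^\top Pu$.

**Assumption 1 (Convexity).** The mean $f$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2 (Lipschitz continuity and $\alpha$-moment).** Each $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb EM_2(\xi)^\alpha\le M_2^\alpha$.

These are the assumptions of [1, Theorem 1], except that $f(\cdot,\xi)$ need not be convex.

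**Oracle.** Fix an integer $1\le m\le d$. A *query* is a list of $m$ pairs of points. The oracle draws a fresh $\xi$ and evaluates

$$f_\delta(x,\xi)=f(x,\xi)+\delta(x)$$

on the first pair. The method then decides how many of the other listed pairs are evaluated with the same $\xi$. Each evaluated pair is one *call*. An *iteration* is a set of queries submitted together. The case $m=1$ is the two-point oracle of [1]. Larger $m$ models a simulator whose random seed can be kept.

**Assumption 3 (Noise).** Before each iteration, an adversary who knows the problem and the past chooses $\delta=\delta'+\delta''$. Here $\delta'$ is measurable with $|\delta'|\le\Delta$, and $\delta''$ is $\Lambda$-Lipschitz.

Theorem 1 of [1] has $\Delta=\Lambda=0$. Section 4 of [1] has $\Lambda=0$ and a fixed $\delta$.

**Parameters.** Outside the theorem statements we normalize $M_2=R=1$, $x^0=0$ and $f(x^*)=0$, so that $\varepsilon=1/\kappa$. We fix a small absolute constant $c$ and then a large absolute constant $C_0$. In the lemmas and in Appendices A, B and C.1, $C$ denotes absolute constants that depend on neither. Put

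$$L=C_0\ln(2d\kappa),\quad D=L^5\min\{\kappa\sqrt d,\,d\},\quad r=1/D,\quad \rho=L^{-2},$$

$$\bar\kappa=\kappa/c,\qquad N_*=d\bar\kappa^2+(d/m)\bar\kappa^q,\qquad V=L^5r^2N_*/\bar\kappa^2 .$$

For the upper bounds we assume

$$\Delta\le cr\varepsilon,\qquad \Lambda\le c\varepsilon.\tag{2}$$

**Randomized smoothing.** For a $d\times d$ matrix $B$ let

$$F(x,B)=\mathbb E f(x+Bz),\qquad z\sim\mathcal N(0,I).$$

For invertible $B$, let $g(x,B)$ and $H(x,B)$ be its gradient and Hessian in $x$. The first lemma is standard.

**Lemma 1.**

1. $F$ is jointly convex in $(x,B)$ and $1$-Lipschitz in $B$ for $\|\cdot\|_F$. It is a nondecreasing function of $BB^\top$. In particular $F(x,B)\ge f(x)\ge0$.
2. For invertible $B$,
$$B^\top g=\mathbb E[f(x+Bz)z],\qquad B^\top HB=\mathbb E[f(x+Bz)(zz^\top-I)].$$
Moreover, $\nabla_BF=HB$ and $0\preceq H\preceq\|B^{-1}\|I$.

The next lemma gives a gain from curvature and bounds the price of enlarging the smoothing.

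**Lemma 2.** Let $0\prec B\preceq I$, $g=g(w,B)$ and $H=H(w,B)$.

(a) If $\omega\ge\rho$ and $\|B^{-1}(u-w)\|\le\omega$, then

$$F(u,B)\ge F(w,B)+\langle g,u-w\rangle+\frac{\rho}{6\omega}\|u-w\|_H^2-\omega e^{-L}.$$

(b) If $S\succeq0$ and $\|S\|_F\le\rho$, then

$$F(w,B(I+S))\le F(w,B)+6\operatorname{tr}(HBSB)+2e^{-L}\operatorname{tr}S.$$

**Gradient and Hessian estimation.** Let $\operatorname{clip}(\cdot,\lambda)$ project a number, or each eigenvalue of a symmetric matrix, onto $[-\lambda,\lambda]$. Set $\lambda=r\bar\kappa^{q-1}$ and $J=V\bar\kappa/r$. For a number $Y$ let $\nu(Y)=\min\{m,2^j\}$, where $j\ge0$ is the least integer with $|Y|\le2^jr$.

An *observation at* $(y,B)$ is one query with the pairs $(y+Bz_i,\,y+Bz_i')$, where all $z_i,z_i'$ are independent standard Gaussian vectors. Write

$$Y_i=\operatorname{clip}\big(f_\delta(y+Bz_i,\xi)-f_\delta(y+Bz_i',\xi),\ \lambda\big).$$

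We evaluate the first $\nu(Y_1)$ pairs and keep the indices

$$\mathcal I=\{i\le\nu(Y_1):\ \nu(Y_i)=\nu(Y_1)\}.$$

For $m=1$ this is a single pair. Given a shift $b\in\mathbb R^d$, put $\zeta_i=z_i-b$ and $W_i=\exp(\langle b,z_i\rangle-\|b\|^2/2)$, and define $\hat g,\hat H$ by

$$B\hat g=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}W_iY_i\zeta_i,\qquad B\hat HB=\operatorname{clip}\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}W_iY_i(\zeta_i\zeta_i^\top-I),\ J\Big).\tag{3}$$

The oracle calls do not depend on $b$.

**Lemma 3.** Assume (2). Let $0\prec B\preceq2rI$, $\|b\|\le\rho$ and $w=y+Bb$. An observation costs at most $C$ calls in expectation, and

$$\|B(\mathbb E\hat g-g(w,B))\|\le Ccr\varepsilon,\qquad \|B(\mathbb E\hat H-H(w,B))B\|\le Ccr\varepsilon,$$

$$\mathbb E\|B\hat g\|^2\le V,\qquad \mathbb E(B\hat HB)^2\preceq VI,\qquad \|B\hat HB\|\le J.$$

## 3 Main Results

### 3.1 Convex case

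The method keeps an averaged point $x$, a leading point $v$, a weight $A$, a metric $P$ and a smoothing covariance $\Sigma$. Its remaining parameters are

$$\theta=D^{-2/3},\qquad n=\lceil\theta L^6N_*\rceil,\qquad s=\begin{cases}0,&\kappa\le\sqrt d,\\ 1/(L^3D),&\kappa>\sqrt d.\end{cases}$$

**Algorithm 1 (ZO-adaptive-SSTM).** Start from $x=v=0$, $A=D^2$, $P=D^2I$, $\Sigma=r^2I$. While $A<4D^2\kappa$, do the following.

1. Set $a=\theta A/n$, $y=(x+\theta v)/(1+\theta)$ and $B=\Sigma^{1/2}/(1+\theta)$. Collect $n$ independent observations at $(y,B)$ in one iteration.
2. Set $(v_1,P_1)=(v,P)$. For $t=1,2,\dots$, form $\hat g_t,\hat H_t$ from observation $t$ with the shift $b_t=\theta\Sigma^{-1/2}(v_t-v)$, and let
$$P_t^+=P_t+sa\hat H_t,\qquad v_t^+=v_t-a(P_t^+)^{-1}\hat g_t .$$
If $\theta\|v_t^+-v\|_{\Sigma^{-1}}>\rho$, call the iteration *interrupted*. If it is interrupted or $t=n$, put $T=t$ and go to line 3. Otherwise continue with $(v_{t+1},P_{t+1})=(v_t^+,P_t^+)$.
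3. Replace the state by
$$A'=A+\frac{aT}2,\qquad x'=\frac1{A'}\Big(Ax+\frac a2\sum_{t\le T}v_t\Big),\qquad \Sigma'=\Sigma+\frac a{A'}\sum_{t\le T}(P_t^{-1}-\Sigma),$$
$$P'=\tfrac12(P+P_T^+),\qquad v'=\tfrac12(P')^{-1}(Pv+P_T^+v_T^+).$$

The output is $x$. A run is abandoned if some $P_t^+$ is not positive definite, or if it would exceed $\lceil L^5/\theta\rceil$ iterations or $L^{12}N_*$ calls.

The complete method makes $O(\ln(2/\beta))$ runs and selects one output by a final comparison. For $\kappa\le d^{1/4}$, each run uses mini-batch gradient descent with the estimator (3) in place of Algorithm 1. Appendix C.2 gives the details. Below, $\widetilde O$ hides absolute constants and absolute powers of $\ln(2d\kappa/\beta)$.

**Theorem 1 (Convex case).** There are absolute constants $c_0,C>0$ with the following property. Let Assumptions 1–3 hold, let $\beta\in(0,1)$, and suppose

$$\Delta\le\frac{c_0}{\ln^5(2d\kappa)}\max\Big\{\frac{\varepsilon}{\kappa\sqrt d},\frac\varepsilon d\Big\},\qquad \Lambda\le\frac{c_0M_2}\kappa .$$

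Then, with probability at least $1-\beta$, the method returns an $\varepsilon$-solution after

$$\widetilde O\Big(\min\big\{\kappa^2,\ d^{1/3}\kappa^{2/3},\ d^{2/3}\big\}\Big)\quad\text{successive iterations}$$

and

$$\widetilde O\Big(d\kappa^2+\frac dm(C\kappa)^{\frac\alpha{\alpha-1}}\Big)\quad\text{oracle calls.}$$

The iteration bound of [1] is a weighted geometric mean of two of our terms: $d^{1/4}\kappa=(\kappa^2)^{1/4}(d^{1/3}\kappa^{2/3})^{3/4}$.

As an example, take $\alpha=3/2$ and $\kappa=d$. The iterations fall from $d^{5/4}$ to $d^{2/3}$. The calls fall from $d^{9/2}$ to $d^4$, or to $d^3$ when $m=d$. The admissible noise grows by a factor $\sqrt d$.

### 3.2 Strongly-convex case

Restarts transfer the result to this case, as in [1]. Only local quadratic growth is needed.

**Theorem 2 (Restarted method).** Suppose also that $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ whenever $\|x-x^*\|\le R$, and let $\varepsilon\le\mu R^2/4$. Then Theorem 1 holds for a restarted method with $\kappa=M_2/\sqrt{\mu\varepsilon}$ and different absolute constants.

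## 4 Optimality in the Setting with Adversarial Noise

**Theorem 3 (Lower bounds).** Let $\kappa=M_2R/\varepsilon\ge80$. Suppose a randomized method makes at most $N$ calls in at most $K$ iterations. Suppose it returns an $\varepsilon$-solution with probability at least $2/3$ on every problem satisfying Assumptions 1–3. Then

(a) $N\ge\frac d{50}\max\big\{(\kappa/80)^2,\ \frac1m(\kappa/80)^q\big\}$, even if $\Delta=\Lambda=0$.

Put $\ell=\ln(2Nd)$. There is an absolute constant $C$ such that, if $d\ge C\ell^2$, then also

(b) $\Delta\le C\ell\max\{\varepsilon/(\kappa\sqrt d),\ \varepsilon/d\}$;

(c) if $\Lambda\ge c_0M_2/\kappa$, then $K+1\ge\min\{\kappa^2,\,d^{1/3}\kappa^{2/3},\,d^{2/3}\}/(C\ell^2)$.

Thus, for fixed $\alpha$, no method with polynomially many calls improves any of the three criteria in Theorem 1 by more than logarithmic factors under Assumption 3. Part (b) is the bound of Risteski and Li [13]. We include a short proof for the unconstrained problem.

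**Remark 1.** Part (c) uses Lipschitz noise that changes between iterations. For an exact oracle, the lower bound of [8] is $\widetilde\Omega(\min\{\kappa^2,\sqrt d\})$. We do not claim that our iteration bound is optimal when $\Lambda=0$ and $\kappa\gg d^{1/4}$.

## 5 Details of the proof

**Adaptive smoothing.** Isotropic smoothing needs a standard deviation of at most about $\varepsilon/\sqrt d$ in each coordinate. This limits both the admissible noise and the progress per iteration. For $\kappa>\sqrt d$ we start from about $1/d$ and shrink the covariance only in directions where $f$ has curvature. Lemma 2(a) pays for the change of metric, and the smoothing error telescopes into a log-determinant. This Newton-type update is adapted from the bandit algorithms of Lattimore and György [17] and Fokkema et al. [18]. Our addition is to accelerate it by using convexity of $F$ jointly in the point and the smoothing matrix.

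**Counting iterations.** Reweighting Gaussian samples, as in [8, 9], lets one batch serve a neighborhood of $y$. Line 3 moves only halfway to the new state, in the manner of Krasnosel'skii–Mann averaging. As a result, an iteration that leaves the neighborhood lowers the potential by about $\rho^2/\theta^2$. Any other iteration multiplies $A$ by $1+\theta/2$. Balancing the two cases gives $\widetilde O(D^{2/3})$ iterations.

**Heavy tails.** Clipping the scalar difference produces a bias that, tested against a fixed direction, contains no factor of $d$. With $m>1$, a large difference triggers further evaluations of the same sample. Averaging only within its size class preserves the mean, which resembles adaptive cluster sampling [19].

**Lower bounds.** Part (a) combines the Gaussian linear instances of [2] with the rare-event construction of [20]. Part (c) uses Nemirovski's chain [21] and the idea of a wall from [8]. Our wall is the distance to a monotone cone.

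## 6 Conclusion and future directions

The optimal number of calls, the maximal noise level and $\widetilde O(d^{2/3})$ iterations can be attained together for every $\alpha\in(1,2]$.

The guarantees concern the oracle only. The inner steps are sequential and use dense matrix arithmetic, and the powers of the logarithm have not been optimized. We also use the global Lipschitz assumption of [1, Theorem 1], not the local one in its appendix. Cheaper arithmetic and non-Euclidean geometries are natural next steps.

## A Batching with unbounded variance

*Proof of Lemma 3.* Let $\chi$ be either $\zeta$ or $(\zeta\zeta^\top-I)u$ for a fixed unit vector $u$. Let $G=WY\chi$ for one pair, and let $\bar G$ be its average over $\mathcal I$. Write $Y^0$ for the difference before clipping, and put

$$M'=1+M_2(\xi),\qquad \sigma^2=\lambda^{2-\alpha}r^\alpha=r^2\bar\kappa^{q-2}.$$

Then $\mathbb EM'^\alpha\le4$. Let $|\cdot|_k$ denote the $L^k$ norm given $\xi$. For $2\le k\le6L$ and every unit vector $e$,

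$$|Y^0|_k\le C\sqrt k\,rM',\quad |W|_k\le2,\quad |\langle e,\chi\rangle|_k\le Ck,\quad \big|\|\chi\|\big|_k\le Ck\sqrt d.\tag{4}$$

The first bound is Gaussian concentration for the Lipschitz function $f(\cdot,\xi)+\delta''$, together with $|\delta'|\le r$. The second follows from $|W|_k=e^{(k-1)\|b\|^2/2}$. The last two are Gaussian moment bounds.

**Cost.** We have $\mathbb E\nu(Y_1)\le1+2\mathbb E|Y^0|/r\le C$.

**Mean.** Condition on $\xi$. Let $\mathcal E_\nu$ be the event $\{\nu(Y)=\nu\}$ and $\pi_\nu$ its probability. Given $\nu(Y_1)=\nu$ and $\mathcal I$, the kept pairs are independent, and each has the law of a pair conditioned on $\mathcal E_\nu$. Hence

$$\mathbb E\bar G=\sum_\nu\pi_\nu\mathbb E[G\mid\mathcal E_\nu]=\mathbb EG.$$

Now average over $\xi$. Since $|Y-Y^0|\le\lambda^{1-\alpha}|Y^0|^\alpha$, Hölder's inequality and (4) give

$$|\mathbb E\,W(Y-Y^0)\langle e,\chi\rangle|\le C\lambda^{1-\alpha}r^\alpha=Ccr\varepsilon.$$

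Under the weight $W$ the vector $\zeta$ is standard Gaussian, $\chi$ is centered, and $y+Bz=w+B\zeta$. The term of $Y^0$ containing $z'$ therefore drops out. Thus $\mathbb E[WY^0\chi]$ is the standard Gaussian expectation of $(f+\delta)(w+B\zeta)\chi$.

By Lemma 1, the part coming from $f$ is $Bg$ or $BHBu$. By the Gaussian Poincaré inequality, $\delta(w+B\zeta)$ has standard deviation at most $\Delta+2r\Lambda\le3cr\varepsilon$. By Cauchy–Schwarz, it contributes at most $Ccr\varepsilon$ in each direction $e$.

**Second moment.** Condition on $\xi$ again. Given $\nu(Y_1)=\nu$, the variable $|\mathcal I|-1$ is binomial with parameters $\nu-1$ and $\pi_\nu$. So the conditional mean of $1/|\mathcal I|$ is at most

$$\min\{1,1/(\nu\pi_\nu)\}\le(\nu\pi_\nu)^{-1+1/L}.$$

Consequently,

$$\mathbb E\|\bar G\|^2\le\sum_\nu\Big(\pi_\nu\|\mathbb E[G\mid\mathcal E_\nu]\|^2+(\nu\pi_\nu)^{-1+1/L}\,\mathbb E\big[\|G\|^2\mathbf 1_{\mathcal E_\nu}\big]\Big).$$

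The first term in the parentheses is at most $\sup_e\mathbb E\langle e,G\rangle^2\le C\sigma^2M'^\alpha$, by (4) and $Y^2\le\lambda^{2-\alpha}|Y^0|^\alpha$.

For the second term use Hölder's inequality, $\nu^{1/L}\le3$, and $Y^2/\nu(Y)\le r|Y|+Y^2/m$. The term is at most

$$3\,\Big|W^2\|\chi\|^2\big(r|Y^0|+\lambda^{2-\alpha}|Y^0|^\alpha/m\big)\Big|_L\le CdL^3\big(r^2M'+\sigma^2M'^\alpha/m\big).$$

There are at most $L$ values of $\nu$, and $m\le d$. Averaging over $\xi$ gives

$$\mathbb E\|\bar G\|^2\le CL^4\big(dr^2+(d/m)\sigma^2\big)\le V.$$

**Eigenvalue clipping.** Let $Q$ be the matrix in (3) before clipping. Since $u$ was arbitrary, $\mathbb EQ^2\preceq VI$. Clipping does not increase $Q^2$, and it changes $Q$ by a matrix between $-Q^2/J$ and $Q^2/J$. The added bias is at most $V/J=cr\varepsilon$. ∎

## B Smoothing scheme

By mollification we may assume in this appendix that $f$ is smooth with bounded Hessian.

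*Proof of Lemma 1.* Joint convexity holds for each fixed $z$. The Lipschitz bound follows from $\mathbb E\|(B-B')z\|\le\|B-B'\|_F$. Enlarging the covariance adds an independent centered Gaussian vector, so monotonicity follows from Jensen's inequality.

The identities are Gaussian integration by parts. In particular $HB=\mathbb E[\nabla f(x+Bz)z^\top]$, so

$$u^\top Hu=\mathbb E[\langle\nabla f,u\rangle\langle z,B^{-1}u\rangle]\le\|u\|\,\|B^{-1}u\|.\qquad∎$$

*Proof of Lemma 2.* Replace $f$ by the convex $1$-Lipschitz function $f(w+B\,\cdot)$. We may then take $w=0$ and $B=I$. Any two positive densities satisfy

$$\phi_1\le3\phi_0+3^{-L}\phi_1^{L+1}\phi_0^{-L}.$$

In each of the following two cases, $\phi_1^{L+1}\phi_0^{-L}$ is at most twice a Gaussian density with covariance $\succeq I$.

- Both densities are Gaussian with covariance $I$, and their means are within distance $\rho$. The total mass is then at most $e^{L(L+1)\rho^2/2}\le2$.
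- $\phi_0=\mathcal N(0,I)$ and $\phi_1=\mathcal N(0,(I+S)^2)$. Write the eigenvalues of $(I+S)^{-2}$ as $1-t_i$, so that $t_i\ge0$ and $\sum t_i^2\le4\rho^2$. The precisions are $1-(L+1)t_i\in[\frac12,1]$, and the mass is
$$\prod_i(1-t_i)^{(L+1)/2}\big(1-(L+1)t_i\big)^{-1/2}\le e^{(L+1)^2\sum t_i^2/2}\le2.$$

Integrate $\nabla^2f\succeq0$ against the pointwise inequality and apply Lemma 1. In both cases the corresponding Hessians satisfy

$$H_1\preceq3H_0+e^{-L}I.\tag{5}$$

(a) By (5), $H(b,I)\succeq\frac13(H-e^{-L}I)$ for $\|b\|\le\rho$. The function $\mathcal R(u)=F(u,I)-F(0,I)-\langle g,u\rangle$ is convex and vanishes at $0$. With $t=\rho/\omega\le1$, Taylor's formula gives

$$\mathcal R(u)\ge\mathcal R(tu)/t\ge\tfrac t6\big(\|u\|_H^2-e^{-L}\omega^2\big).$$

(b) Let $H_1=H(0,I+S)$. Convexity in the matrix argument gives

$$F(0,I+S)-F(0,I)\le\operatorname{tr}(H_1(I+S)S)\le2\operatorname{tr}(H_1S).$$

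Now apply (5). ∎

## C Missing Proofs for ZO-adaptive-SSTM

### C.1 One run

**Proposition 1.** Under (2), with probability at least $2/3$, Algorithm 1 is not abandoned and its output satisfies $f(x)\le\varepsilon$ and $\|x\|\le8$.

*Proof.* We ignore the cap on calls until the last step. If $s=0$, then $P\equiv D^2I$ and $\Sigma\equiv r^2I$. In that case delete every term below that contains a Hessian or a determinant. If $s>0$, then $D=L^5d$.

**Step 1: regular steps.** Number the inner steps consecutively through the run. The symbols $x,v,P,\Sigma,A,B$ refer to the iteration containing step $t$, and $a_t$ is its value of $a$. Define

$$p_t=v_t-x^*,\qquad w_t=y+Bb_t=\frac{x+\theta v_t}{1+\theta},\qquad g_t=g(w_t,B),\qquad H_t=H(w_t,B),$$

$$\bar P_t=D^2I+s\sum_{j\le t}a_jH_j.$$

Let $\mathbb E_t$ be the expectation given the earlier iterations, the current noise function, and the observations used before step $t$. The quantities just defined are determined by this information, and $\|b_t\|\le\rho$.

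The weight $A$ never exceeds $5D^2\kappa$, and $a_t\le4D^2\kappa/(L^6N_*)$. Therefore

$$\sum_ta_t\le10D^2\kappa,\qquad V\sum_ta_t^2\le40D^2/L,\qquad sa_tJ\le4L^{-4}.\tag{6}$$

Call step $t$ *regular* if all earlier steps are regular and

$$\tfrac13\bar P_{t-1}\preceq P_t\preceq2\bar P_{t-1},\qquad \|p_t\|_{P_t}\le4D.\tag{7}$$

Regularity is known before observation $t$ is used, and step 1 is regular.

The matrices $\bar P_t$ increase, and $\Sigma$ is a convex combination of $r^2I$ and earlier matrices $P_j^{-1}$. At a regular step, therefore, $\frac12\bar P_{t-1}^{-1}\preceq\Sigma\preceq3r^2I$. It follows that

$$P_t^{-1}\preceq6\Sigma\preceq24B^2,\quad B^{-2}\preceq8\bar P_t,\quad \|p_t\|_{\Sigma^{-1}}\le10D,\quad \|p_t\|\le7.\tag{8}$$

Also $B\preceq2rI$, so Lemma 3 applies. By (6) and (8), the matrix $E_t=sa_tP_t^{-1/2}\hat H_tP_t^{-1/2}$ has norm at most $1/2$. Hence $\frac12P_t\preceq P_t^+\preceq3\bar P_t$.

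Lemma 1, (6) and (8) give $\|\bar P_t\|\le D^2+30sD^2\kappa\|\bar P_t\|^{1/2}$, so $\|\bar P_t\|\le4D^2\kappa^2$. For every $0\prec Q\preceq3\bar P_t$ we obtain

$$\frac6s\ln\det(r^2Q)\le\frac{6dL}s=\frac{6D^2}L\le\frac{D^2}2.\tag{9}$$

**Step 2: one regular step.** Put $u=(x+\theta x^*)/(1+\theta)$. Joint convexity and $F(x^*,0)=0$ give $(1+\theta)F(u,B)\le F(x,\Sigma^{1/2})$.

We have $u-w_t=-\theta p_t/(1+\theta)$, so Lemma 2(a) applies with $\omega=10\theta D$. Since $\rho/(120D)\ge s/2$, it yields

$$(1+\theta)F(w_t,B)\le F(x,\Sigma^{1/2})+\theta\Big[\langle g_t,p_t\rangle-\frac s2\|p_t\|_{H_t}^2+20De^{-L}\Big].$$

Let $S_t=\Sigma^{-1/2}P_t^{-1}\Sigma^{-1/2}\preceq6I$ and $B_t=B(I+\theta S_t)$. If $s>0$, then $\|\theta S_t\|_F\le6\theta\sqrt d\le\rho$, and we use Lemma 2(b). If $s=0$, we use $(1+\theta)\|B_t-B\|_F=\theta r\sqrt d=\theta\varepsilon L^{-5}$ and Lemma 1. In both cases

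$$(1+\theta)F(w_t,B_t)\le F(x,\Sigma^{1/2})+\theta\Big[\langle g_t,p_t\rangle-\frac s2\|p_t\|^2_{H_t}+6\operatorname{tr}(H_tP_t^{-1})+\frac\varepsilon L\Big].\tag{10}$$

Define

$$\psi(v,P)=\tfrac12\|v-x^*\|_P^2-\tfrac6s\ln\det(r^2P).$$

Expand the square and use $\ln\det(I+E_t)\ge\operatorname{tr}E_t-\|E_t\|_F^2$. This gives

$$\psi(v_t^+,P_t^+)-\psi(v_t,P_t)\le-a_t\Big[\langle\hat g_t,p_t\rangle-\frac s2p_t^\top\hat H_tp_t+6\operatorname{tr}(\hat H_tP_t^{-1})\Big]+a_t^2U_t,$$

where

$$U_t=\tfrac12\|\hat g_t\|^2_{(P_t^+)^{-1}}+6s\|P_t^{-1/2}\hat H_tP_t^{-1/2}\|_F^2.$$

Adding $A/n=a_t/\theta$ times (10), we get

$$\frac An\Big[(1+\theta)F(w_t,B_t)-F(x,\Sigma^{1/2})\Big]+\psi(v_t^+,P_t^+)-\psi(v_t,P_t)\le e_t.\tag{11}$$

Here $e_t=a_t(Z_t+\varepsilon/L)+a_t^2U_t$ and

$$Z_t=\langle g_t-\hat g_t,p_t\rangle+\frac s2p_t^\top(\hat H_t-H_t)p_t-6\operatorname{tr}\big((\hat H_t-H_t)P_t^{-1}\big).$$

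**Step 3: concentration.** All processes are stopped before the first non-regular step. By (8), $\|B^{-1}p_t\|\le20D$ and $B^{-1}P_t^{-1}B^{-1}\preceq24I$. When $s>0$, we also have $sD^2\le D$, $d\le D$ and $sd\le1$. Lemma 3 then gives

$$|\mathbb E_tZ_t|\le Cc\varepsilon,\qquad \mathbb E_t(Z_t-\mathbb E_tZ_t)^2\le CD^2V,\qquad \mathbb E_tU_t\le CV.$$

By (6) and the choice of $c$, we have $\sum a_t(|\mathbb E_tZ_t|+\varepsilon/L)\le D^2/3$. The martingale $\sum a_t(Z_t-\mathbb E_tZ_t)$ has variance at most $CD^4/L$, and $\mathbb E\sum a_t^2U_t\le CD^2/L$. By Doob's and Markov's inequalities, with probability at least $1-C/L$,

$$\sum_{j\le t}e_j\le D^2\quad\text{for every regular }t.\tag{12}$$

Next put

$$\mathcal M_t=s\sum_{j\le t}a_j(\hat H_j-\mathbb E_j\hat H_j),\qquad X_t=\bar P_t^{-1/2}\mathcal M_t\bar P_t^{-1/2}.$$

Then $X_t=O_tX_{t-1}O_t^\top+\Xi_t$, where $O_t=\bar P_t^{-1/2}\bar P_{t-1}^{1/2}$ is a predictable contraction and $\mathbb E_t\Xi_t=0$. Lemma 3, (6) and (8) give

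$$\|\Xi_t\|\le64L^{-4},\qquad \mathbb E_t\Xi_t^2\preceq64s^2a_t^2VI.$$

Hence $\mathbb E_te^{\pm L^2\Xi_t}\preceq e^{\gamma_t}I$ with $\gamma_t=64L^4s^2a_t^2V$. By (6), $\sum\gamma_t\le1$.

Conjugation by a contraction does not increase any singular value, so it does not increase $\operatorname{tr}\cosh$. Together with the Golden–Thompson inequality $\operatorname{tr}e^{X+\Xi}\le\operatorname{tr}(e^Xe^\Xi)$, this gives

$$\mathbb E_t\operatorname{tr}\cosh(L^2X_t)\le e^{\gamma_t}\operatorname{tr}\cosh(L^2X_{t-1}).$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-1/L$, the trace never exceeds $3dL$. In that case $\|X_t\|\le\ln(6dL)/L^2\le1/L$, that is,

$$-\bar P_t/L\preceq\mathcal M_t\preceq\bar P_t/L\quad\text{for every regular }t.\tag{13}$$

**Step 4: averaging.** Let $t$ be regular and be the $T$-th step of its iteration. Let primes denote the state that line 3 would produce if the iteration ended at $t$. Sums in this step run over these $T$ steps.

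Give $(x,\Sigma^{1/2})$ the weight $A(1-T/(2n))$, and give each $(w_j,B_j)$ the weight $(1+\theta)A/(2n)$. The weights add up to $A'$. Their barycenter is $(x',\Sigma^{1/2}(I+Q))$, where

$$Q=\frac{a_t}{2A'}\sum_j(S_j-I).$$

Since $(I+Q)^2\succeq I+2Q$, the covariance of the barycenter dominates $\Sigma^{1/2}(I+2Q)\Sigma^{1/2}=\Sigma'$.

Let $\Psi=AF(x,\Sigma^{1/2})+\psi(v,P)$. Lemma 1 and half the sum of (11) give

$$A'F(x',\Sigma'^{1/2})+\tfrac12\psi(v,P)+\tfrac12\psi(v_t^+,P_t^+)\le\Psi+\tfrac12\sum_je_j.\tag{14}$$

The quadratic $u\mapsto\frac14\|u-v\|_P^2+\frac14\|u-v_t^+\|^2_{P_t^+}$ equals $\frac12\|u-v'\|_{P'}^2$ plus its minimum value. Both $P$ and $P_t^+$ dominate $\Sigma^{-1}/12$, so this minimum is at least $\frac1{96}\|v_t^+-v\|^2_{\Sigma^{-1}}$. Using also the concavity of $\ln\det$,

$$\psi(v',P')\le\tfrac12\psi(v,P)+\tfrac12\psi(v_t^+,P_t^+)-\tfrac1{96}\|v_t^+-v\|_{\Sigma^{-1}}^2.\tag{15}$$

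**Step 5: induction.** Assume (12) and (13), and let $t$ be regular. Initially $\Psi\le D^2(1+r\sqrt d)+D^2/2\le2D^2$.

Chain (14) and (15) over the completed iterations, and apply (14) to the current one. With (9), (12) and $F\ge0$, this gives

$$\tfrac14\|v_t^+-x^*\|^2_{P_t^+}\le3D^2.$$

If the iteration ends at $t$, one more use of (15) gives

$$A'F(x',\Sigma'^{1/2})+\tfrac12\|v'-x^*\|_{P'}^2+\frac{\rho^2}{96\theta^2}K_{\rm int}\le3D^2,\tag{16}$$

where $K_{\rm int}$ counts the interrupted iterations so far. In either case the second condition in (7) holds at step $t+1$.

For the first condition, write

$$P_{t+1}=D^2I+s\sum_{j\le t}c_ja_j\hat H_j,$$

where $c_j=1/2$ for steps of completed iterations and $c_j=1$ otherwise. Split each $\hat H_j$ into $H_j$, its centered part and its bias.

- The terms $H_j$, together with $D^2I$, give a matrix between $\frac12\bar P_t$ and $\bar P_t$.
- The centered parts give $\mathcal M_t-\frac12\mathcal M_{t'}$, where $t'$ is the last step of the completed iterations, or $0$ if there is none. By (13) this lies between $\pm\frac2L\bar P_t$.
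- By Lemma 3, (6) and (8), the biases contribute a matrix between $\pm CL^{-3}\bar P_t$.

So step $t+1$ is regular. By induction all steps are regular, and every $P_t^+$ is positive definite.

**Step 6: conclusion.** By (16) and $\theta^3D^2=1$, we have $K_{\rm int}\le288L^4/\theta$. Every other iteration multiplies $A$ by $1+\theta/2$, so there are at most $1+4\ln(4\kappa)/\theta$ of them. The loop therefore ends within $\lceil L^5/\theta\rceil$ iterations.

At the end, (16) gives $f(x)\le3D^2/A\le\varepsilon$. The point $x$ is a convex combination of $0$ and the points $v_t$, so $\|x\|\le8$ by (8).

The expected number of calls in iterations that begin with a regular step is at most $Cn\lceil L^5/\theta\rceil\le CL^{11}N_*$. These calls exceed the cap with probability at most $C/L$. The total failure probability is at most $C/L\le1/3$. ∎

### C.2 Convex functions

*Proof of Theorem 1.* A run of Algorithm 1 uses at most $L^{12}N_*$ calls and

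$$\lceil L^5D^{2/3}\rceil=\widetilde O(\min\{d^{1/3}\kappa^{2/3},d^{2/3}\})$$

iterations. This is the claimed count when $\kappa>d^{1/4}$.

**The case $\kappa\le d^{1/4}$.** Run projected stochastic gradient descent for $F(\cdot,rI)$ on the unit ball, with $K=\lceil\bar\kappa^2\rceil$ steps of size $K^{-1/2}$. At each step average $\lceil V/r^2\rceil$ estimates (3) with $B=rI$ and $b=0$. By Lemma 3, this average has bias at most $Cc\varepsilon$ and second moment at most $C$. Telescoping the squared distance to $x^*$ shows that the mean iterate $\bar x$ satisfies

$$\mathbb Ef(\bar x)\le F(x^*,rI)+C/\sqrt K+Cc\varepsilon\le r\sqrt d+Cc\varepsilon\le\varepsilon/4.$$

Here $C$ does not depend on $c$. The expected number of calls is $O(L^5N_*)$. By Markov's inequality, the conclusion of Proposition 1 holds with the same cap on calls.

**Confidence.** Make $\lceil\log_3(2/\beta)\rceil$ runs in succession. Discard abandoned runs and outputs of norm greater than $8$, and return $0$ if nothing is left. Each run succeeds with conditional probability at least $2/3$. So, with probability at least $1-\beta/2$, some remaining candidate $x_i$ has $f(x_i)\le\varepsilon$.

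In one more iteration, query each pair $(x_i,0)$ repeatedly with fresh samples. The observed difference has centered $\alpha$-moment at most $16^\alpha$. Its mean is within $2\Delta+8\Lambda\le\varepsilon/2$ of $f(x_i)-f(0)$.

Independent centered variables satisfy $\mathbb E|\sum X_j|^\alpha\le2\sum\mathbb E|X_j|^\alpha$ [22]. Hence an average of $\lceil(128\kappa)^q\rceil$ differences is within $\varepsilon$ of its mean with probability at least $3/4$. Take the median of $O(\ln(2/\beta))$ such averages for each candidate. With probability at least $1-\beta/2$, all these medians are within $\varepsilon$ of the corresponding means.

The candidate with the smallest median then has $f\le4\varepsilon$. Running the whole procedure with $\varepsilon/4$ in place of $\varepsilon$ proves the theorem, since its noise condition implies (2) for small enough $c_0$. ∎

### C.3 Strongly convex functions

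*Proof of Theorem 2.* Let $R_t=2^{-t/2}R$ and $\varepsilon_t=\mu R_t^2/2$. For $t=1,\dots,T$, with $T=\lceil\log_2(\mu R^2/(2\varepsilon))\rceil$, apply Theorem 1 from the previous output. Use radius $R_{t-1}$, accuracy $\varepsilon_t$ and failure probability $\beta/T$.

By the growth condition and convexity, an $\varepsilon_t$-solution lies within $R_t$ of $x^*$. Moreover $\varepsilon/2\le\varepsilon_T\le\varepsilon$, so every stage has

$$M_2R_{t-1}/\varepsilon_t=2M_2/\sqrt{\mu\varepsilon_t}\le3\kappa.$$

Thus the noise conditions hold at every stage once $c_0$ is decreased. The growth condition forces $\mu R\le2M_2$, so $T=O(\ln(2\kappa))$. Summing the costs proves the claim. ∎

## D Proofs of the lower bounds

### D.1 Oracle calls: Theorem 3(a)

Let $\gamma=20\varepsilon$, $\pi\in[(4\gamma)^q,1]$ and $\sigma=\pi^{-1/\alpha}/4$. Draw $\vartheta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\xi=(\eta,Z)$ have independent components $\eta\sim\text{Bernoulli}(\pi)$ and $Z\sim\mathcal N(\gamma\vartheta/\pi,\ \sigma^2I/d)$. Set

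$$f(x,\xi)=\eta\langle Z,x\rangle+2\gamma(\|x\|-1)_+ .$$

Since $\gamma/\pi\le\sigma$, we have $(\mathbb EM_2(\xi)^\alpha)^{1/\alpha}\le\sqrt2/4+2\gamma\le1$. The minimizer is $-\vartheta$.

Let $h$ be the fraction of coordinates with $\vartheta_i\hat x_i\ge0$. The error of $\hat x$ is at least $\gamma(1-\sqrt{1-h})\ge\gamma h/2$. Success implies $h\le0.1$, so $\mathbb Eh\le0.4$.

Reveal $\eta$ to the method, and orthonormalize the points evaluated within each query. When $\eta=1$, each new unit direction $e$ yields a fresh observation with law $\mathcal N(\gamma\langle\vartheta,e\rangle/\pi,\ \sigma^2/d)$. There are at most $2N\min\{1,m\pi\}$ such observations in expectation.

Flipping $\vartheta_i$ changes the law of one observation by Kullback–Leibler divergence $32\gamma^2\pi^{-2/q}e_i^2$. By the chain rule, the divergences between transcripts, summed over the $d$ flips, total at most

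$$\mathcal K=64\gamma^2\pi^{-2/q}N\min\{1,m\pi\}.$$

Pinsker's inequality for each coordinate, followed by Cauchy–Schwarz, gives $\mathbb Eh\ge\frac12\big(1-\sqrt{\mathcal K/(2d)}\big)$. Hence $\mathcal K\ge0.08d$. The choices $\pi=1$ and $\pi=(4\gamma)^q$ give the two bounds. ∎

### D.2 Noise level: Theorem 3(b)

In this section and the next, the objective does not depend on $\xi$. The method lists at most $3Nd$ points, including its output. Put

$$\tau^2=4\ln(18Nd^2)/d,\qquad \omega=\tau^2(1+\ln d).$$

Since $d\ge C\ell^2$, we may assume $\omega<1/8$. If $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $x$ lies in that subspace, then

$$\mathbb P(|\langle u,x\rangle|>\tau\|x\|)\le2e^{-d\tau^2/4}=1/(9Nd^2).\tag{17}$$

Take $u$ uniform on the unit sphere of $\mathbb R^d$, and let $M=\min\{1,2\varepsilon/\tau\}$. Define

$$h(x)=\max\{\langle a,x\rangle:\ \|a\|\le1,\ |\langle a,u\rangle|\le\tau\},$$

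$$f(x)=\max\{Mh(x)-4\varepsilon,\ -2\varepsilon\langle u,x\rangle,\ -2\varepsilon\}.$$

This function is convex and $1$-Lipschitz, with minimum $f(u)=-2\varepsilon$.

Let $f_0(x)=(M\|x\|-4\varepsilon)_+$, and call $x$ *typical* if $|\langle u,x\rangle|\le\tau\|x\|$. At typical points $h(x)=\|x\|$. Since $2\varepsilon\tau\le M/2$, we have $f=f_0$ at typical points with $\|x\|\ge8\varepsilon/M$. At the other typical points,

$$|f-f_0|\le\Delta_0:=16\varepsilon^2\tau/M=\max\{16\varepsilon^2\tau,\ 8\varepsilon\tau^2\}<\varepsilon.$$

If $\Delta\ge\Delta_0$, the oracle may return $f_0$ at all typical points. A run on $f_0$ is independent of $u$. By (17), all its points are typical with probability at least $2/3$. On this event it coincides with the true run, and its output has $f\ge-\Delta_0>f(u)+\varepsilon$. This contradicts the success probability, so $\Delta<\Delta_0$. ∎

### D.3 Iterations: Theorem 3(c)

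**The function.** Put

$$M=\min\Big\{1,\frac{\Lambda}{8\sqrt\omega}\Big\},\qquad k=\Big\lfloor\min\Big\{\frac d2,\ \Big(\frac{M\kappa}8\Big)^2,\ \Big(\frac{M\kappa}{32\tau}\Big)^{2/3}\Big\}\Big\rfloor.$$

We have $M\kappa\ge\min\{\kappa,\sqrt d/(C\ell)\}$. It therefore suffices to prove $K\ge k$, and we may assume $k\ge1$. With $\gamma=4\varepsilon\sqrt k$, the choice of $k$ gives $\gamma\le M/2$ and $\gamma\tau\le M/(8k)$.

Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors. Define $\mathcal C_0=\{0\}$ and

$$\mathcal C_j=\Big\{\sum_{i\le j}c_iu_i:\ c_1\ge\dots\ge c_j\ge0\Big\},\qquad h=M\operatorname{dist}(\cdot,\mathcal C_k),\qquad h_j=M\operatorname{dist}(\cdot,\mathcal C_{j-1}),$$

$$l_i(x)=4\varepsilon-2\varepsilon i/k-\gamma\langle u_i,x\rangle,\qquad l=\max_{i\le k}l_i.$$

We combine $h$ and $l$ through the smoothed maximum

$$\Phi(a,b)=\max_{0\le\sigma\le1}\{(1-\sigma)a+\sigma b-\varepsilon\sigma^2/2\}.$$

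The function $\Phi$ is convex and nondecreasing in each argument. It is at least $\max\{a,b-\varepsilon/2\}$ and equals $a$ when $b\le a$. Its gradient is $(1-\sigma,\sigma)$, where $\sigma$ is the projection of $(b-a)/\varepsilon$ onto $[0,1]$.

Thus $f=\Phi(h,l)$ is convex, $1$-Lipschitz and nonnegative. It vanishes at the unit vector $k^{-1/2}\sum_iu_i$.

**The noise.** In iteration $j$ the adversary uses

$$\delta_j=\Phi(\tilde h_j,l)-f,\qquad \tilde h_j=\min\{h_j,(1+\omega)h\}.$$

We check that $\delta_j$ is $\Lambda$-Lipschitz. Almost everywhere, either $\nabla\tilde h_j=(1+\omega)\nabla h$, or $\nabla\tilde h_j=\nabla h_j$ and $0<h_j\le(1+\omega)h$.

In the second case, let $x'$ be the projection of $x$ onto $\mathcal C_{j-1}$. Since $h(x')=0$, convexity gives $\langle\nabla h(x),x-x'\rangle\ge h(x)$. Hence $\langle\nabla h,\nabla h_j\rangle\ge M^2/(1+\omega)$. In both cases $\|\nabla\tilde h_j-\nabla h\|\le M\sqrt{2\omega}$.

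On $\mathcal C_k$ we have $l\le4\varepsilon$, so $l\le4\varepsilon+h/2$ everywhere. The weights $\sigma$ for $(h,l)$ and for $(\tilde h_j,l)$ therefore both vanish where $h\ge8\varepsilon$. Elsewhere they differ by at most $8\omega$. Consequently,

$$\|\nabla\delta_j\|\le M\sqrt{2\omega}+8\omega(M+\gamma)\le8M\sqrt\omega\le\Lambda.$$

**Typical points.** Fix $j$, and let $x_\perp$ be the component of $x$ orthogonal to $u_1,\dots,u_{j-1}$. Call $x$ *$j$-typical* if, for all $j\le i\le k$,

$$|\langle u_i,x\rangle|\le\tau\|x_\perp\|,\qquad |\langle u_j+\dots+u_i,x\rangle|\le\tau\sqrt{i-j+1}\,\|x_\perp\|.$$

Write a point of $\mathcal C_k$ as $c'+c''$, with $c'\in\mathcal C_{j-1}$ and $c''=\sum_{i\ge j}c_iu_i$. For a $j$-typical $x$, summation by parts and Cauchy–Schwarz give

$$\langle x,c''\rangle\le\tau\|x_\perp\|\sum_{i\ge j}c_i\big(\sqrt{i-j+1}-\sqrt{i-j}\big)\le\sqrt\omega\,\|x_\perp\|\,\|c''\|.$$

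So $\|x-c'-c''\|^2\ge\|x-c'\|^2-\omega\|x_\perp\|^2$. Since $h_j\ge M\|x_\perp\|$, this gives $h\ge\sqrt{1-\omega}\,h_j$ at $x$. In particular $\tilde h_j(x)=h_j(x)$.

Now let $i>j$. If $M\|x_\perp\|\le8\varepsilon$, then

$$l_i-l_j\le2\gamma\tau\|x_\perp\|-2\varepsilon/k\le0.$$

Otherwise $l_i\le4\varepsilon+M\|x_\perp\|/2\le h_j$. In both cases the answer at $x$ in iteration $j$ equals

$$f_j(x)=\Phi\big(h_j(x),\ \max_{i\le j}l_i(x)\big),$$

which depends only on $u_1,\dots,u_j$.

Finally, a $k$-typical point is not an $\varepsilon$-solution, because

$$f(x)\ge\max\{h,\ l_k-\varepsilon/2\}\ge\max\big\{\tfrac34M\|x_\perp\|,\ \tfrac32\varepsilon-\tfrac18M\|x_\perp\|\big\}\ge\tfrac97\varepsilon.$$

**Coupling.** Suppose $K\le k-1$, and run the method with the answers $f_j$ in iteration $j$. Treat its output as a point of iteration $k$.

The points of iteration $j$ depend only on the method's randomness and on $u_1,\dots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ and each normalized sum $u_j+\dots+u_i$ is uniform on the unit sphere of the orthogonal complement. Apply (17) with a union bound over at most $3Nd$ points and $2k\le d$ vectors per point. With probability at least $2/3$, every point of iteration $j$ is $j$-typical, for all $j$.

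On this event the simulated run coincides with the true run, and its output is not an $\varepsilon$-solution. This contradicts the assumed success probability. Hence $K\ge k$. ∎
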